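# A $\log^{5/2-o(1)} n$ Lower Bound on the Integrality Gap of All Compact Linear Formulations of Group Steiner Tree

Claude

*Autonomous unpublished manuscript*

The group Steiner tree problem asks for a cheapest tree that meets each of several given node sets in an undirected graph. Myung ranked seven formulations of it by their LP bounds. We show that the best of these bounds is at most twice the multicut bound, and then extend the comparison to all linear formulations whose constraints do not depend on the edge costs. For every fixed $\ell$ and all large $n$, there is an $n$-node graph with groups on which every such formulation with at most $n^\ell$ inequalities has integrality gap $\Omega(\log^{5/2}n/(\log\log n)^4)$. Hence no compact formulation of this kind matches the ratio $O(\log^2 n)$ attained by polynomial-time algorithms.

Keywords: Group Steiner tree, Extended formulation, Integrality gap.

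## 1. Introduction

An instance of the group Steiner tree problem (GSTP) consists of an undirected graph $G=(V,E)$ on $n$ nodes, edge costs $c\ge0$, and $m\ge2$ disjoint node sets $V_1,\dots,V_m$, the groups. A tree meeting every group is a group Steiner tree. We assume that one exists and write $\mathrm{opt}(c)$ for the least cost of one. The instance is rooted if $V_1$ is a single node.

Myung (2011) compared the linear programming (LP) relaxations of seven formulations. Five of them, including a compact flow formulation, give the same bound, and the other two are never better. On rooted instances the flow relaxation has integrality gap $O(\log^2n\log m)$ (Garg *et al*., 2000; Fakcharoenphol *et al*., 2004), and its gap is $\Omega(\log^2m)$ even on trees (Halperin *et al*., 2007). Recently Hajiaghayi and Yun (2026) obtained the ratio $O(\log n\log m)$ in polynomial time, and Belgi and Nutov (2026) improved it to $O(\log^2m)$. Both guarantees are relative to the integer optimum. For the more general directed Steiner tree problem, Hajiaghayi and Yun also give an LP of quasi-polynomial size with gap $O(\log^2m/\log\log m)$, and prove lower bounds for all small formulations. Those lower bounds concern directed graphs.

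Myung's theorem does not say how far apart the seven bounds can be, or how good some other formulation could be. We address both points. Theorem 5 shows that the best of the seven bounds is at most twice the multicut bound, and that the constant 2 is best possible. Our main result, Theorem 6, shows that every cost-independent linear formulation of polynomial size has worst-case gap $\Omega(\log^{5/2}n/(\log\log n)^4)$, already on rooted instances. It is unconditional, and it separates such formulations from the algorithms above by a factor $\log^{1/2-o(1)}n$. We do not prove a matching upper bound or treat semidefinite formulations.

The hard instances come from a grid with two families of lines. Each group favours one family, and no walk does well for both. After nesting the grid $O(\log\log n)$ times, a cheap walk serves few groups. A point, however, does not reveal which lines led to it, and a small LP cannot keep track of all these choices.

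Several ingredients are borrowed. Random hierarchical groups follow Halperin *et al*. (2007), and our energy estimate is in the style of Lyons (1992). The grid is related to the spaces of Laakso (2000), and summing squared deviations over scales goes back to Jones (1990). Choices that a path forgets are used for directed graphs by Zosin and Khuller (2002) and by Hajiaghayi and Yun (2026). The passage to arbitrary formulations follows Yannakakis (1991), Braun *et al*. (2015) and Chan *et al*. (2016). Lemma 4 is a large-alphabet version of the lifting arguments of Göös *et al*. (2016) and Kothari *et al*. (2017), and we prove it in full.

## 2. Notation

We write $[N]=\{1,\dots,N\}$ and $x(F)=\sum_{e\in F}x_e$, and $\log$ has base 2. The edges inside $S$ form $E(S)$, and the edges between different parts of a partition form $\delta(S_1,\dots,S_p)$. In a digraph, $\delta^-(S)$ and $\delta^+(S)$ are the arcs entering and leaving $S$.

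A walk in a metric space is a finite sequence of points. Its length is the sum of the distances between consecutive points. A walk of length $T$ splits into at most $1+\lfloor T/R\rfloor$ subwalks of length less than $R$: group its points by the integer part of the length so far divided by $R$.

A *$d$-local distribution* on a finite set of variables gives a probability distribution on every set of at most $d$ of them, consistently under taking marginals. If $F$ is a sum of functions of at most $d$ variables each, $\tilde{\mathbb E}F$ is the sum of their expectations. The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that add up to it.

## 3. Existing Formulations

All relaxations below minimize $\sum_ec_ex_e$, and $v(\cdot)$ denotes the optimal value.

### 3.1 The Seven Formulations

We recall the relaxations as presented by Myung (2011).

The multicut relaxation (mcut) requires $x\ge0$ and $x(\delta(S_1,\dots,S_p))\ge1$ for every partition of $V$ in which each part is disjoint from some group.

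The relaxation (sub1) has $x\in[0,1]^E$ and $y\in[0,1]^V$ with
$$y(V_k)\ge1\ \ (k\in[m]),\qquad x(E)=y(V)-1,\qquad x(E(S))\le y(S)-y_i\ \ (i\in S\subseteq V).$$
In (sub2), the last right-hand side becomes $y(S)-1$ when $S$ contains a group. Dropping some constraints of (sub2) gives (sub3).

For (cut), bidirect every edge and add a node $0$ with an arc to each node of $V_1$. The constraints are $w\ge0$, $x_{\{i,j\}}=w_{ij}+w_{ji}$, and
$$w(\delta^+(0))=1,\qquad w(\delta^-(S))\ge1\quad\text{for all }S\subseteq V\text{ containing a group}.$$
The relaxations (flow) and (dcs) express these cuts by flows, with $O(n^3)$ inequalities. Myung's Theorem 1 states that (mcut) and (sub1) are incomparable and that
$$\max\{v(\text{mcut}),v(\text{sub1})\}\le v(\text{sub2})=v(\text{sub3})=v(\text{dcs})=v(\text{cut})=v(\text{flow}).\tag{1}$$

### 3.2 Arbitrary Formulations

Fix a graph and its groups. A *formulation* $\mathcal P$ is a system of linear equations and inequalities in $x\in\mathbb R^E$ and any auxiliary variables. We require only that each group Steiner tree $T$, with incidence vector $\chi^T$, admits a feasible point with $x\le\chi^T$.

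The system may depend in any way on the graph and the groups, but not on $c$. Without this restriction one could simply add $c\cdot x\ge\mathrm{opt}(c)$. The *size* of $\mathcal P$ is its number of inequalities, and *compact* means of size polynomial in $n$. Its *integrality gap* is the least $\alpha$ such that $\mathrm{opt}(c)\le\alpha\,v(\mathcal P)$ for all $c\ge0$.

## 4. New Instances

Let $H$ be a sufficiently large even integer, and put
$$\lambda=H^2,\qquad r_j=\lambda^j,\qquad L=r_H,\qquad \Lambda=10^{-8}H^{3/2},\qquad h=\lceil6\ln H\rceil.$$
No LP variables occur in this section, and $x,y$ denote grid coordinates.

### 4.1 A Grid with Two Families of Lines

Write an integer $0\le x<L$ in base $\lambda$ as $\sum_{j=1}^Hx_jr_{j-1}$, and put $\sigma(x_j)=(-1)^{\lfloor x_j/H\rfloor}$. Since $H$ is even,
$$\sigma_j(x):=\sigma(x_j)=(-1)^{\lfloor x/(Hr_{j-1})\rfloor}.$$
Thus $\sigma_j$ alternates on stripes of $Hr_{j-1}$ consecutive integers.

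A *letter* is a quadruple $(x_j,y_j,s_j,s'_j)$ of residues modulo $\lambda$, represented by $0,\dots,\lambda-1$. Two letters are in the same *row* if they agree in $y_j$, $s'_j$ and $s_j-\sigma(y_j)x_j$. They are in the same *column* if they agree in $x_j$, $s_j$ and $s'_j-\sigma(x_j)y_j$. In a row, each of $x_j$ and $s_j$ takes every value once, and symmetrically for columns. A row and a column share at most one letter.

The nodes of the graph $\Gamma$ are the words with one letter at each level $j\in[H]$. We also write a node as $(x,y,s,s')$. A *line of type 1* is a product of $H$ rows, and a *line of type 2* is a product of $H$ columns. The lines of either type partition the nodes.

On each line of type 1, join the nodes with coordinates $x$ and $x+1$ by an edge of length
$$1+\sum_{j:\ \sigma_j(x)\ne\sigma_j(x+1)}r_{j-1}.$$
Do the same on lines of type 2, using $y$. Each line is then a path with $L$ nodes and length at most $2L$. A step that changes $y$ leaves $s$ unchanged, and
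$$s_j-\sigma_j(y)\lfloor x/r_{j-1}\rfloor\ \bmod\lambda\quad\text{is constant as long as }\sigma_j(y)\text{ is constant}.\tag{2}$$
The symmetric statements hold for $s'$.

For $0\le j\le H$, a *$j$-cell* is the set of nodes with given letters at levels $j+1,\dots,H$. For $j\ge1$, its children are the $(j-1)$-cells inside it, one for each letter.

A random *target of type 1* is obtained as follows. Every $j$-cell with $j\ge1$ independently selects one letter from each row:

- If $j$ is even, it draws one uniform residue $\theta$ and selects the letters with $s_j=\theta$.
- If $j$ is odd, it selects a uniform letter from each row independently.

The target consists of the nodes whose letter at level $j$ is selected by their $j$-cell, for every $j$. Targets of type 2 use columns and $s'_j$. A target contains each node with probability $1/L$. Descending from level $H$ shows that it meets every line of its own type.

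**Lemma 1 :** Let $\gamma_0,\dots,\gamma_{L-1}$ be nodes of $\Gamma$, consecutive ones being equal or adjacent, such that the traversed edges have total length at most $L$. Let $A$ be a random target of uniformly random type, and let $X=|\{t:\gamma_t\in A\}|$. Then $\mathbb EX=1$ and $\mathbb E\min\{\Lambda,X\}\le3/4$.

**Proof :** The equality is immediate. Put $\rho=10^6H^{-3/2}=1/(100\Lambda)$. For a target of type $i$, define
$$p_i(t)=\mathbb E[e^{-\rho X}\mid\gamma_t\in A],\qquad \kappa_i(t,t')=\Pr[\gamma_{t'}\in A\mid\gamma_t\in A].$$
Let $p=\min\{p_1,p_2\}$ and $\bar p=\sum_tp(t)$. For a node set $C$, let $p(C)=\sum_{t:\gamma_t\in C}p(t)$, and define $p_i(C)$ likewise.

It suffices to prove $\bar p\le L/10$. Indeed, $p_1+p_2\le1+p$ then gives $\mathbb E[Xe^{-\rho X}]\le0.55$. Distinguishing whether $\rho X\le0.1$, we also have
$$\min\{\Lambda,X\}\le e^{0.1}Xe^{-\rho X}+X/10,$$
and the right side has expectation less than $3/4$.

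Say that $t,t'$ *split at level $j$* if $j$ is the highest level at which $\gamma_t$ and $\gamma_{t'}$ differ, with $j=0$ if they are equal. The value of $\kappa_1(t,t')$ is as follows.

- For $j=0$ it is 1.
- For even $j>0$ it is $1/r_{j-1}$ if the two nodes have the same $s_j$, and 0 otherwise.
- For odd $j$ it is $1/r_j$ if their letters at level $j$ lie in different rows, and 0 otherwise.

The values of $\kappa_2$ are symmetric. Summing over ordered pairs, put
$$W=\sum_{t,t'}(\kappa_1(t,t')+\kappa_2(t,t'))\,p(t)p(t').$$
We prove four claims.

(i) $W\le L/\rho$.

Fix the type $i$. For a $j$-cell $C$, let $Y_C$ count the times $t$ with $\gamma_t\in C$ whose letters at levels $1,\dots,j$ are all selected. This depends only on the selections of $C$ and its subcells. Each time spent in $C$ is counted with probability $1/r_j$, and $X\ge Y_C$ whenever $A$ meets $C$. Since $1-e^{-u}\ge ue^{-u}$,
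$$\mathbb Ee^{-\rho Y_C}\le1-\rho\,\mathbb E[Y_Ce^{-\rho Y_C}]\le1-\rho\,p_i(C)/r_j.\tag{3}$$

Condition on $\gamma_t\in A$. Then $X$ is the number of times that split from $t$ at level 0, plus independent contributions from levels $1,\dots,H$. Level $j$ contributes the sum of $Y_C$ over the selected children $C\not\ni\gamma_t$ of the $j$-cell of $\gamma_t$. For even $j$, these children are fixed. For odd $j$, there is one independent uniform child from each other row, or each other column if $i=2$. In both cases, (3) and $1-u\le e^{-u}$ give
$$p_i(t)\le\exp\Big(-\rho\sum_{t'}\kappa_i(t,t')p_i(t')\Big).$$
Take logarithms, multiply by $p_i(t)$ and use $u\ln(1/u)\le1/e$. Summing over $t$ and $i$ proves (i).

(ii) Let $\alpha_j=r_{j-1}^{-1}\sum_{C,\theta}p(C\cap\{s_j=\theta\})^2$, where $C$ runs over the $j$-cells. Define $\alpha'_j$ in the same way using $s'_j$. Then $\sum_{\text{even }j\ge2}(\alpha_j+\alpha'_j)\le5W$.

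Let $W_j$ be the part of $W$ due to pairs that split at level $j$. Put $\beta_j=r_j^{-1}\sum_Cp(C)^2$, again over $j$-cells, so that $\beta_0\le W_0$. Distinct letters differ in their row or their column. Hence
$$\beta_j\le W_j+\beta_{j-1}/\lambda\quad(j\text{ odd}),\qquad \alpha_j+\alpha'_j=W_j+2\beta_{j-1}\quad(j\ge2\text{ even}).$$
By Cauchy–Schwarz, $\beta_j\le\min\{\alpha_j,\alpha'_j\}$. Thus $\beta_1\le W_1+W_0$, and $\beta_j\le W_j+W_{j-1}+\beta_{j-2}/2$ for odd $j\ge3$. It follows that $\sum_{\text{odd }j}\beta_j\le2W$, which proves (ii).

For the remaining claims, put $\gamma_L=\gamma_{L-1}$ and let step $t$ lead from $\gamma_t$ to $\gamma_{t+1}$. A *window of level $j$* is a time interval $I=\{ar_j,\dots,(a+1)r_j-1\}$. Let $u(I)\in\mathbb R^2$ be the average change of $(x,y)$ over its steps. For $j\ge1$, let $\nu(I)$ count its steps that change $\sigma_j(x)$ or $\sigma_j(y)$, and put
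$$r(I)=r_{j-1},\qquad \Delta(I)=\sum_{I'}\|u(I')-u(I)\|_2,\qquad R(I)=4\Delta(I)+8\nu(I)+2H+7.$$
Here $I'$ runs over the windows of level $j-1$ inside $I$.

(iii) On a window $I$ of level $j\ge1$, one of $s_j$ and $s'_j$ takes at most $R(I)$ values.

Abbreviate $r=r(I)$, $\Delta=\Delta(I)$ and $\nu=\nu(I)$. By symmetry, assume that $u(I)=(\zeta u_2,u_2)$ with $|\zeta|\le1$. The function $f=(x-\zeta y)/r$ changes by at most $1/r$ in one step. Across a subwindow $I'$ it changes by at most $2\|u(I')-u(I)\|_2$.

Take any initial part of $I$ and remove the steps that change $\sigma_j(y)$. These steps leave $s_j$ unchanged. At most $\nu+1$ intervals remain, and the absolute changes of $f$ across them sum to at most $2\Delta+2(\nu+1)$.

Let $Z(y)=\sum_{0\le y'<y}\sigma_j(y')$, which lies in $[0,Hr]$. On one of the intervals, with constant sign $\sigma$, (2) shows that $s_j$ changes modulo $\lambda$ by an integer within 1 of
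$$\sigma\cdot(\text{change of }x)/r=\sigma\cdot(\text{change of }f)+\zeta\cdot(\text{change of }Z)/r.$$
Each removed step changes $Z$ by $\pm1$, so the changes of $Z$ across the intervals have a sum of absolute value at most $Hr+\nu$. Therefore $s_j$ differs from its initial value by an integer of absolute value at most $2\Delta+4\nu+H+3$. This proves (iii).

(iv) $\bar p\le L/10$.

The vector $u(I)$ is the mean of the $u(I')$, and each step has norm at most 1. So the following sum over all windows of levels $1,\dots,H$ telescopes:
$$\sum_I\sum_{I'}r(I)\|u(I')-u(I)\|_2^2=\sum_I\Big(\sum_{I'}|I'|\,\|u(I')\|_2^2-|I|\,\|u(I)\|_2^2\Big)\le L.$$
The weights $r(I)$ in the double sum add up to $HL$, so Cauchy–Schwarz gives $\sum_Ir(I)\Delta(I)\le L\sqrt H$. The edge lengths give $\sum_Ir(I)\nu(I)\le L$. Also $\sum_Ir(I)=L/H$. Hence
$$\sum_Ir(I)R(I)\le5L\sqrt H.\tag{4}$$

Call a window of level $j$ *clean* if none of its steps changes $\sigma_l(x)$ or $\sigma_l(y)$ for any $l>j$. A sign change at level $l$ uses length $r_{l-1}$ and spoils windows of total size at most $\sum_{j<l}r_j\le2r_{l-1}$. So the windows that are not clean have total size at most $2L$.

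On a clean window, each of $\lfloor x/r_j\rfloor$ and $\lfloor y/r_j\rfloor$ takes at most two values. By (2), these values determine the $j$-cell. By (iii), the walk on this window is therefore covered by at most $4R(I)$ of the sets defining $\alpha_j$, or by at most $4R(I)$ of those defining $\alpha'_j$.

Write $p_I=\sum_{t\in I}p(t)$, and sum over the clean windows of positive even level. Cauchy–Schwarz and (ii) give
$$\sum_I\frac{p_I^2}{4r(I)R(I)}\le5W.$$
Applying Cauchy–Schwarz again, with (4) and (i),
$$\frac H2\,\bar p-2L\le\sum_Ip_I\le\big(100\,WL\sqrt H\big)^{1/2}\le\frac{LH}{100}.$$
This proves (iv) for large $H$. □

### 4.2 Nesting the Grid

Let $\Omega_i$ be the set of $i$-tuples of nodes of $\Gamma$. If two tuples first differ in coordinate $j$, with entries $e$ and $e'$, their distance is $L^{i-j}\min\{L,\mathrm{dist}_\Gamma(e,e')\}$. This is an integer metric of diameter at most $L^i$.

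Let $\Omega$ consist of $L$ copies of $\Omega_h$, with distance $L^h$ between points of different copies. Then $|\Omega|=L^{4h+1}$. Put
$$M=L^{3h},\qquad B=\lfloor\Lambda hL^h(\ln L)/3\rfloor.$$

**Lemma 2 :** There are sets $U_1,\dots,U_M\subseteq\Omega$ with two properties.

(a) Each $U_k$ meets at least $L/4$ copies, and in each of them it is a product of $h$ targets.

(b) Every walk that meets all the $U_k$ has length greater than $2B$.

**Proof :** Consider a product of $i$ independent targets with independent uniform types. Let $\pi_i$ be the largest probability with which a walk in $\Omega_i$ of length less than $L^i$ meets it. Put $\pi_0=1$.

Split such a walk into maximal runs with constant first coordinate. A run of length $T$ meets the product of the last $i-1$ targets with probability at most $(1+\lfloor T/L^{i-1}\rfloor)\pi_{i-1}$.

Build a sequence in $\Gamma$ by repeating the first coordinate of each run $1+\lfloor T/L^{i-1}\rfloor$ times and joining successive runs by shortest paths. Its length is less than $L$. Since edges have length at least 1, it has fewer than $L+1$ terms. Pad it to $L$ terms by repetition.

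Conditioning on the first target, we see that the walk meets the product with probability at most $\mathbb E\min\{1,\pi_{i-1}X\}$. By Lemma 1, $\pi_i\le\pi_{i-1}$ always, and $\pi_i\le\frac34\pi_{i-1}$ when $\pi_{i-1}\ge1/\Lambda$. As $(3/4)^h\le H^{-3/2}$, we obtain $\pi_h\le1/\Lambda$.

Now draw the $U_k$ independently. In each copy, independently, let $U_k$ be empty with probability $1/2$ and a random product otherwise. Property (a) fails with probability at most $Me^{-L/8}=o(1)$.

A walk of length at most $2B$ splits into at most $1+2B/L^h\le\Lambda h\ln L$ subwalks of length less than $L^h$, each inside one copy. Let $a_j$ be the probability that the walk meets a random product in copy $j$. Then $\sum_ja_j\le h\ln L$, so the walk misses $U_k$ with probability
$$\prod_j(1-a_j/2)\ge e^{-\sum_ja_j}\ge L^{-h}.$$
It therefore meets all the $U_k$ with probability at most $\exp(-L^{2h})$. There are at most $|\Omega|^{2B+1}=\exp(o(L^{2h}))$ point sets of such walks. A union bound completes the proof. □

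### 4.3 A Cheap Local Distribution

Fix these sets and an integer $2\le d\le\log H$. Put $J=1+2d4^d$ and $P=dJL^h$. Fix a point $z_0\in\Omega$. For variables $z_1,\dots,z_P\in\Omega$ and pointers $\tau_1,\dots,\tau_M\in[P]$, define
$$\Phi(z,\tau)=\sum_{i=1}^P\mathrm{dist}(z_{i-1},z_i)+B\sum_{k=1}^M\sum_{i=1}^P\mathbf 1[\tau_k=i,\ z_i\notin U_k].$$
Every term depends on at most two variables.

**Lemma 3 :** There is a $d$-local distribution with $\tilde{\mathbb E}\Phi\le4hP$.

**Proof :** Divide $z_1,\dots,z_P$ into $d$ bundles, each made of $J$ blocks of $L^h$ consecutive variables.

(i) *One block.* Index a block lexicographically by $[L]^h$. Given a copy of $\Omega_h$ and a sequence of $h$ types, fill the block as follows. For each $j\in[h]$ and each prefix in $[L]^{j-1}$, draw an independent uniform node of $\Gamma$. List the line of the $j$th type through this node in cyclic order, starting at that node. Coordinate $j$ of the point indexed by $(i_1,\dots,i_h)$ is entry $i_j$ of the list for the prefix $(i_1,\dots,i_{j-1})$.

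Each list has length at most $3L$ in the truncated metric, so the block has length at most $3hL^h$. Choosing $i_1,i_2,\dots$ in turn shows that the block meets every product of targets of the given types in that copy.

Let $\mu$ be the law of the block when the copy and the types are uniform. Let $\mu_k$ be its law when the copy is uniform among those met by $U_k$, and the types are those of $U_k$ in that copy. Under $\mu_k$, the block always meets $U_k$.

Consider a nonempty set $I$ of indices. There are at most $|I|-1$ coordinates at which two members of $I$ first differ. At any other coordinate, $I$ sees at most one entry of each list, and these entries are independent and uniform for either type. So the law on $I$ depends only on the copy and on at most $|I|-1$ types. By Lemma 2(a), the marginals satisfy, pointwise,
$$\mu_k|_I\le4\cdot2^{|I|-1}\mu|_I\le4^{|I|}\mu|_I.\tag{5}$$

(ii) *One bundle.* Put $\varepsilon_k=\mu_k-\mu$ and $b_j=(-1)^j\big/\binom{J-1}{j}$. We define a signed measure $\omega_k$ of total mass 1 on an index $a\in[J]$ and the $J$ blocks. The index $a$ is uniform. Given $a$, take the product of $\mu_k$ on block $a$ with the measure
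$$\sum_{S\subseteq[J]\setminus\{a\}}b_{|S|}\ \varepsilon_k^{\otimes S}\otimes\mu^{\otimes([J]\setminus(S\cup\{a\}))}\tag{6}$$
on the other blocks. Let $\tau_k$ point to the first member of $U_k$ in block $a$. This measure has two properties.

First, its marginal on $\tau_k$ and any $d$ points is nonnegative. It is enough to check that (6) has a nonnegative marginal on at most $d$ points. Since $\varepsilon_k$ has mass zero, a term vanishes unless every block in $S$ contains one of the points. By (5), each remaining term is at most $4^d|b_{|S|}|$ times the term $S=\varnothing$ in absolute value. Nonnegativity follows from
$$4^d\sum_{j=1}^d\binom dj\Big/\binom{J-1}j\le4^d\sum_{j\ge1}\Big(\frac d{J-1}\Big)^j\le1.$$

Second, its marginal on any $d$ blocks, with $a$ summed out, is the product of copies of $\mu$. To see this, write $\mu_k=\mu+\varepsilon_k$ on block $a$ and expand. The term without $\varepsilon_k$ has coefficient 1. A term with $\varepsilon_k$ on exactly $j$ given blocks, $0<j<J$, has coefficient $(jb_{j-1}+(J-j)b_j)/J=0$. The term with $j=J$ vanishes in the marginal because $d<J$.

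(iii) *All bundles.* For $S\subseteq[M]$ with $|S|\le d$, assign the members of $S$ to distinct bundles uniformly at random. Take the product of $\omega_k$ on the bundle of each $k\in S$ and of $\mu^{\otimes J}$ on the other bundles. This gives a signed measure $\omega_S$ on all points and on the pointers $\tau_k$, $k\in S$.

For a set $I$ of at most $d$ variables, let $S(I)$ index the pointers in $I$. Assign to $I$ the marginal of $\omega_{S(I)}$. By the first property, this is a probability distribution. By the second, it equals the marginal of $\omega_S$ for every $S\supseteq S(I)$ with $|S|\le d$. The family is therefore consistent.

All penalty terms have expectation zero. The distance terms have the same expectations as for $dJ$ independent blocks of law $\mu$. Including the steps into the blocks, their sum is at most $dJ(3h+1)L^h\le4hP$. □

### 4.4 Hiding the Variables

Let $q\ge100$ be a prime and $d\ge2$. Put $\mathcal X=\mathbb F_q^{20d}$ and $Q=|\mathcal X|$. Define $g:\mathcal X\times\mathcal X\to\mathbb F_q$ by
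$$g(a,b)=a_1+b_1+\sum_{i=2}^{20d}a_ib_i,$$
and let $g^N:\mathcal X^N\times\mathcal X^N\to\mathbb F_q^N$ apply $g$ in each of the $N$ positions. For uniform arguments, $g^N(a,b)$ is uniform.

**Lemma 4 :** Let $N\le q$, and let $F:\mathbb F_q^N\to[0,q]$ be a sum of functions of at most $d$ variables each. Suppose that $\tilde{\mathbb E}F\le-1$ for some $d$-local distribution. Then the matrix $F(g^N(a,b))$ has nonnegative rank at least $\frac12Q^{d/10-1/4}$.

**Proof :** Let $D(z)=\sum_\chi\tilde{\mathbb E}[\bar\chi]\,\chi(z)$, where $\chi$ runs over the additive characters of $\mathbb F_q^N$ that involve at most $d$ variables. There are at most $(Nq)^d\le q^{2d}$ of them, so $D$ is a real function with $|D|\le q^{2d}$. By Fourier expansion, $\mathbb E[Df]=\tilde{\mathbb E}f$ for every function $f$ of at most $d$ variables. Hence $\mathbb E[DF]\le-1$. All measures below are uniform.

Consider a rectangle $X\times Y\subseteq\mathcal X^N\times\mathcal X^N$, together with a set $I$ of positions on which both $X$ and $Y$ are constant. A *heavy pattern* of a side is an assignment to a nonempty set $S\subseteq[N]\setminus I$ that has probability greater than $Q^{-0.8|S|}$ in that side. The rectangle is *good* if $|I|\le d$ and neither side has a heavy pattern.

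(i) The average of $D\circ g^N$ on a good rectangle is at least $-q^{2d}Q^{-1/4}$.

On the rectangle, $z=g^N(a,b)$ has a fixed restriction $z_I=\xi$. The characters supported in $I$ contribute $q^{|I|}\tilde{\mathbb E}\mathbf 1[z_I=\xi]\ge0$.

Take any other character, and let it involve $j\ge1$ variables outside $I$. For a nontrivial character $\chi_0$ of $\mathbb F_q$, the matrix $\chi_0(g(a,b))$ is the tensor product of a rank-one matrix of order $q$ and a Fourier matrix of order $Q/q$. Its spectral norm is $\sqrt{qQ}\le Q^{0.55}$. On the $j$ positions, the probability vectors of the two sides have Euclidean norm at most $Q^{-0.4j}$. So the average of the character has absolute value at most $Q^{0.55j-0.8j}\le Q^{-1/4}$. This proves (i).

(ii) Every rectangle can be partitioned into good rectangles and a set of measure at most $2Q^{-d/10}$.

Start with $I=\varnothing$. Discard the current rectangle if $|I|>d$, or else if its measure is below $Q^{-3d}$. Otherwise keep it if it is good.

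In the remaining case, choose a heavy pattern on a set $S$ in one side. Split off the part with this pattern, and subdivide it by the values of the other side on $S$. This creates at most $Q^{|S|}$ *new* rectangles with fixed set $I\cup S$. Process them recursively, and process the remainder again with the same $I$.

Thus the initial rectangle and each new rectangle start a chain of shrinking rectangles. A step with $|S|=j$ multiplies the measure by at most $1-Q^{-0.8j}$. A chain therefore has at most $(1+3d\ln Q)Q^{0.8j}$ such steps, and they create at most $(1+3d\ln Q)Q^{1.8j}$ new rectangles.

An integer $i$ has at most $2^i$ compositions, and $4(1+3d\ln Q)\le Q^{0.1}$. Hence at most $(Q^{1.9}/2)^i$ chains have $|I|=i$. Each starts with measure at most $Q^{-2i}$. So the rectangles discarded because $|I|>d$ have total measure at most
$$\sum_{i>d}2^{-i}Q^{-i/10}\le Q^{-d/10}.$$
At most $2Q^{1.9d}$ chains have $|I|\le d$, and each discards at most one rectangle, of measure below $Q^{-3d}$. This proves (ii).

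(iii) The rank is at least $\frac12Q^{d/10-1/4}$.

Suppose that $F\circ g^N$ is a sum of $R$ nonnegative terms $f(a)f'(b)$. Each nonzero term can be scaled so that $f\le q$ and $f'\le1$. It is then an integral of indicators of rectangles, with total weight $q$. By (i) and (ii),
$$\mathbb E[(D\circ g^N)ff']\ge-q^{2d}Q^{-1/4}\,\mathbb E[ff']-2q^{2d+1}Q^{-d/10}.$$
Sum over the terms, and use $\mathbb EF\le q$ and $q^{2d+1}\le\frac12Q^{1/4}$. We obtain $-1\ge-\frac12-RQ^{1/4-d/10}$, as required. □

## 5. A Comparison of LP Relaxations

We first quantify the two inequalities in (1). The proof reads a dual solution as an embedding into a simplex, as Chakrabarty *et al*. (2011) do for Steiner trees.

We also use the rounding of Kleinberg and Tardos (2002). Given probability vectors $p(i)$, it labels each node $i$ at random with law $p(i)$. Two nodes $i,j$ get different labels with probability at most $\|p(i)-p(j)\|_1$.

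**Theorem 5 :** Every instance satisfies $v(\text{mcut})\le v(\text{cut})\le2v(\text{mcut})$, and the constant 2 cannot be lowered. There is an instance with $v(\text{sub1})=0<v(\text{mcut})$.

**Proof :** The first inequality is part of (1). For the second, assume that $v=v(\text{cut})>0$. LP duality gives weights $z_S\ge0$ on the sets that contain a group, and a number $\pi$, with
$$\sum_Sz_S-\pi=v,\qquad\sum_{S:\,j\in S,\ i\notin S}z_S\le c_{ij}\ \text{ for each arc }(i,j)\text{ of }G,\qquad\sum_{S\ni j}z_S\le\pi\ \ (j\in V_1).$$
Assign each $S$ to one group inside it. Let $\psi_k(i)$ be the weight of the sets assigned to $V_k$ that omit $i$. Then $\psi_k$ vanishes on $V_k$, and $\sum_k\psi_k\ge v$ on $V_1$. For an edge $\{i,j\}$, both the positive and the negative part of $\psi(i)-\psi(j)$ have 1-norm at most $c_{ij}$.

For $k=2,\dots,m$ in turn, put $\phi_k=\min\{\psi_k,\ v-\sum_{2\le l<k}\phi_l\}$. Then put $\phi_1=v-\sum_{k\ge2}\phi_k$. Each $\phi(i)/v$ is a probability vector, and $\phi_k$ vanishes on $V_k$ for every $k$.

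The map $\psi\mapsto\phi$ is continuous and piecewise linear. Each piece copies some coordinates, sets one further coordinate to $v$ minus their sum, and sets the rest to zero. Along the segment from $\psi(i)$ to $\psi(j)$, its derivative therefore has 1-norm $a+b+|a-b|$ for some $0\le a,b\le c_{ij}$. Hence $\|\phi(i)-\phi(j)\|_1\le2c_{ij}$.

Round the vectors $\phi(i)/v$. The nodes labelled $k$ avoid $V_k$, so the label classes always give a constraint of (mcut). Taking expectations, every feasible $x$ satisfies $1\le2\,c\cdot x/v$.

For tightness, take a cycle with unit costs whose $m$ nodes are singleton groups. The point $x\equiv1/2$ gives $v(\text{mcut})\le m/2$, whereas $v(\text{cut})=v(\text{sub2})=m-1$.

Finally, take the path $1,2,3,4$ with costs $0,1,0$ and groups $\{1,2\}$ and $\{3,4\}$. Here $v(\text{mcut})=1$. The point with $y\equiv1/2$ and $x=(1/2,0,1/2)$ gives $v(\text{sub1})=0$. □

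We now turn to all formulations in the sense of Section 3.2.

**Theorem 6 :** There is an absolute constant $C$ with the following property. For all sufficiently large $n$ and every integer $1\le\ell\le(\log\log n)/C$, there is an undirected graph on $n$ nodes with disjoint groups, one of them a single node, on which every formulation of size at most $n^\ell$ has integrality gap at least
$$\frac{\log^{5/2}n}{C^\ell(\log\log n)^4}.$$

**Proof :** We proceed in four steps.

(i) *Parameters.* Put $d=40\ell+5$. For even $H$, let $q$ be the least prime that is at least $|\Omega|=L^{4h+1}$, and let $Q=q^{20d}$. Then $\log Q=\Theta(dH\log^2H)$, and replacing $H$ by $H+2$ multiplies $\log Q$ by $1+o(1)$.

Choose the largest even $H$ with $Q^3\le n$. For large $n$,
$$n\le Q^4,\qquad\log H=(1-o(1))\log\log n,\qquad H=\Theta\Big(\frac{\log n}{d(\log\log n)^2}\Big).\tag{7}$$
If $C\ge50$, then $d\le\log H$, so Lemmas 2 and 3 apply. Moreover $P\le L^{h+1}$, which gives $N:=P+M\le q$ and $\Phi\le PL^h+MB\le q$.

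Fix surjections $\mathbb F_q\to\Omega$ and $\mathbb F_q\to[P]$. Through them we read field elements as points or as pointers, and regard $\Phi$ as a function on $\mathbb F_q^N$. Fixed right inverses carry the local distribution of Lemma 3 over to $\mathbb F_q^N$.

(ii) *The graph and its costs.* Take a complete graph on a root $o$ and the hubs $(i,\eta)\in[P]\times\mathcal X$. One group is $\{o\}$. For each $(k,\xi)\in[M]\times\mathcal X$, attach a new leaf to every hub, and let these leaves form the group $V_{k,\xi}$. There are at most $Q^3$ nodes and at most $Q^3$ edges. Add isolated nodes to reach $n$.

Each $a=(a_1,\dots,a_P,a'_1,\dots,a'_M)\in\mathcal X^N$ defines a cost vector $c_a$. Place $o$ at $z_0$, and place the hub $(i,\eta)$ at the point $g(a_i,\eta)$ of $\Omega$. An edge of the complete graph costs the distance between its ends. The edge to a leaf of $V_{k,\xi}$ costs $B$ if $\xi=a'_k$ and its hub is placed outside $U_k$. All other edges cost zero.

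We claim that $\mathrm{opt}(c_a)\ge B$. A group Steiner tree with no leaf edge of cost $B$ contains, for every $k$, a hub placed in $U_k$. Traversing its part in the complete graph twice gives a walk in $\Omega$ that meets every $U_k$. By Lemma 2(b), the tree costs more than $B$.

(iii) *Every formulation $\mathcal P$ of size at most $n^\ell$ has value less than $B':=4hP+1$ for some $c_a$.*

Each $b=(b_1,\dots,b_P,b'_1,\dots,b'_M)\in\mathcal X^N$ defines a group Steiner tree $T_b$. It consists of the path $o,(1,b_1),\dots,(P,b_P)$ and one leaf from each $V_{k,\xi}$, namely the leaf at the hub $(i,b_i)$ with $i=g(\xi,b'_k)$. By construction,
$$c_a\cdot\chi^{T_b}=\Phi(g^N(a,b)).$$

Suppose that the value of $\mathcal P$ is at least $B'$ for all $a$. For each $b$, fix a feasible point with edge part $x^b\le\chi^{T_b}$, and let $\mathrm{slack}_j(b)\ge0$ be its slack in inequality $j$. Farkas' lemma gives multipliers $\theta_j(a)\ge0$ such that
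$$\Phi(g^N(a,b))-B'=\theta_0(a)+\sum_{j\ge1}\theta_j(a)\,\mathrm{slack}_j(b)+\sum_{e\in E}c_a(e)\,(\chi^{T_b}_e-x^b_e).$$
Thus $F=\Phi-B'$ takes values in $[0,q]$, and $F\circ g^N$ has nonnegative rank at most $1+Q^{4\ell}+Q^3$.

By Lemma 3, however, $\tilde{\mathbb E}F\le-1$. Lemma 4 then shows that the rank is at least $\frac12Q^{4\ell+1/4}$, a contradiction.

(iv) *The gap.* By (ii) and (iii), the gap of $\mathcal P$ is at least
$$\frac B{B'}\ge\frac{\Lambda\ln L}{20\,dJ}=\Omega\Big(\frac{H^{5/2}\log H}{d^2\,4^d}\Big).$$
Substituting (7) and $d=40\ell+5$ gives the stated bound for a suitable $C$. □

By (1), Theorem 6 with $\ell=4$ covers all seven formulations of Section 3.1. With larger fixed $\ell$, it covers every cost-independent linear strengthening of (flow) of polynomial size. Taking $\ell$ to be a small multiple of $\log\log n$ gives the following statement.

**Corollary 7 :** Fix $\epsilon>0$. Cost-independent linear formulations of the GSTP with integrality gap $O(\log^{5/2-\epsilon}n)$ on all graphs have worst-case size $n^{\Omega(\log\log n)}$. In particular, this size is necessary for gap $O(\log n\log m)$.
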